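# Three Sharp Cardinal Bounds for a Topological Minimax Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The minimax theorem of Greco and Horvath imposes a connectedness condition on arbitrary intersections of upper levels. We determine how many levels must be intersected when the maximization space is connected, separable and metrizable. For their class of finitely lower interconnected functions, the answer is the cardinality of the continuum: no smaller cardinal suffices, even on a four-dimensional cube. For functions satisfying their PP condition with one level, countably many levels suffice and finitely many do not. For functions satisfying it with two levels and uniform neighborhoods, the answer is the cofinality of the ideal of Lebesgue null sets.

**Key Words.** Minimax theorems, connectedness, lower interconnected functions, upper connected functions, PP functions, slaloms, continuum hypothesis.

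## 1. Introduction

Let $X$ and $Y$ be nonempty topological spaces. A function $f:X\times Y\to\bar{\mathbb R}$ is called a minimax function when

$$\sup_X\inf_Y f=\inf_Y\sup_X f.$$

Wu (Ref. 1) observed that connectedness can take the place of convexity in the proof of this equality. Stachó (Ref. 2) and König (Ref. 3), among others, developed the idea; see the survey by Simons (Ref. 4). Starting from a theorem of Passy and Prisman (Ref. 5), Greco and Horvath also removed the upper semicontinuity on $X$. The terms in their result are defined in Section 2.

**Theorem 1.1.** See Greco–Horvath (Ref. 6, Theorem 2.2). Suppose that $Y$ is compact and that one of $X,Y$ is connected. If $f$ is lower semicontinuous on $Y$, finitely lower interconnected on $Y$, and arbitrarily upper connected on $X$, then $f$ is a minimax function.

The hypothesis on $Y$ concerns finite intersections of lower levels, whereas the hypothesis on $X$ concerns all intersections of upper levels. Ref. 6 shows that the latter cannot be omitted. Our aim is to find how far the number of upper levels can be reduced.

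Some cases are understood. When one variable ranges over a real interval, there are minimax theorems that use single level sets; see Ricceri (Refs. 7–8). Finite intersections do not suffice in König's theorem; to our recollection, this observation is due to König himself (see Ref. 4). For upper semicontinuous functions on a separable metrizable space $X$, countable intersections suffice by the Lindelöf property (Remark 2.1).

The Lindelöf argument is not available for the functions of Ref. 6, and we know of no earlier study of the question for them. We will see that three classes of these functions require exactly $\aleph_0$, $\operatorname{cof}(\mathcal N)$ and $\mathfrak c$ upper levels. Here $\mathfrak c=2^{\aleph_0}$, and $\operatorname{cof}(\mathcal N)$ is the least cardinality of a family of Lebesgue null sets such that every null set lies in one of them. One has $\aleph_1\le\operatorname{cof}(\mathcal N)\le\mathfrak c$, and $\operatorname{cof}(\mathcal N)<\mathfrak c$ is consistent with ZFC (Ref. 9). All our proofs are in ZFC.

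Section 2 states the results. In Section 3, we reduce the minimax equality to the existence of small sets meeting all the lower levels. Such sets are constructed in Section 4. Section 5 contains the examples that prove the lower bounds, and Section 6 comments on the hypotheses.

We end this section with notation, which follows Ref. 6. For $\lambda\in\mathbb R$, put

$$\{f\le\lambda\}x:=\{y\in Y:f(x,y)\le\lambda\},\qquad \{f\ge\lambda\}y:=\{x\in X:f(x,y)\ge\lambda\},$$

and similarly for strict inequalities. For $A\subset X$, put

$$f_A(x,y):=\sup_{z\in A\cup\{x\}}f(z,y),\qquad v(A):=\inf_{y\in Y}\sup_{x\in A}f(x,y).$$

The empty set counts as connected, and $\mathbb N=\{1,2,\dots\}$. Compact convex sets lie in Hausdorff locally convex spaces.

## 2. Minimax Theorems with Few Upper Levels

**Definition 2.1.** Let $\kappa$ be a cardinal. The function $f$ is *$\kappa$-upper connected* if, for all reals $\mu<\lambda$ and every nonempty $H\subset Y$ with $|H|\le\kappa$, some connected set $C$ satisfies

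$$\bigcap_{y\in H}\{f>\lambda\}y\subset C\subset\bigcap_{y\in H}\{f\ge\mu\}y. \tag{1}$$

It is *finitely* [resp. *arbitrarily*] *upper connected* if this holds for all finite [resp. all] $\kappa$.

**Remark 2.1.** Suppose that the right-hand side of (1) is always the intersection over some nonempty $H'\subset H$ with $|H'|\le\kappa$. A set $C$ that works for $H'$ then works for $H$, so $\kappa$-upper connectedness implies arbitrary upper connectedness. This applies when $|X|\le\kappa$. It also applies with $\kappa=\aleph_0$ when $X$ is second countable and $f$ is upper semicontinuous on $X$.

**Definition 2.2.** See Ref. 6. The function $f$ is *lower interconnected* if, whenever $\mu<\lambda$ and $\{f<\mu\}\bar x\ne\varnothing$, every $x$ in some neighborhood of $\bar x$ admits a connected set $D$ with

$$\{f<\mu\}x\subset D\subset\{f\le\lambda\}\bar x\cup\{f\le\lambda\}x,\qquad D\cap\{f\le\lambda\}\bar x\neq\varnothing .$$

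It is *finitely* [resp. *arbitrarily*] *lower interconnected* if $f_A$ is lower interconnected for all finite [resp. all] $A\subset X$.

A *connected cone* assigns to $y\in Y$ and $A\subset Y$ a connected set $\operatorname{cn}(y,A)\supset\{y\}\cup A$ that increases with $A$. On a convex set, the basic example is the *segment-join*, the union of the closed segments from $y$ to the points of $A\cup\{y\}$.

Fix a connected cone and a pair $(\Gamma,\Omega)$ of multifunctions from $X$ to $Y$. Call $V\subset X$ *admissible* for $(\bar x,\bar y)$ if

$$\operatorname{cn}(\bar y,\Gamma x)\subset\Omega\bar x\cup\Omega x\qquad\text{for all }x\in V. \tag{2}$$

As in Ref. 6, the pair is *PP* if, for some connected cone, an admissible neighborhood of $\bar x$ exists whenever $\bar y\in\Gamma\bar x$. This property survives shrinking $\Gamma$ and enlarging $\Omega$. A *PP function* is one for which $(\{f<\mu\},\{f\le\lambda\})$ is PP for all $\mu<\lambda$. PP functions are arbitrarily lower interconnected (Ref. 6, Theorem 6.2). We single out two subclasses.

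**Definition 2.3.** The function $f$ is a *one-level PP function* if $(\{f<\mu\},\{f\le\mu\})$ is PP for every $\mu\in\mathbb R$. It is a *uniform PP function* if, for all $\mu<\lambda$, the pair $(\{f<\mu\},\{f\le\lambda\})$ is PP with neighborhoods that do not depend on $\bar y$. In both cases, the cone may depend on the levels.

The functions in the Passy–Prisman theorem are one-level PP functions (Ref. 6, Section 6). So are the functions that are upper semicontinuous on $X$ and quasiconvex on a convex set $Y$.

**Theorem 2.1.** Let $X$ be connected, separable and metrizable, let $Y$ be compact, and let $f$ be lower semicontinuous on $Y$. Then $f$ is a minimax function in each of the following cases:

- (i) $f$ is a one-level PP function and is $\aleph_0$-upper connected;
- (ii) $f$ is a uniform PP function and is $\operatorname{cof}(\mathcal N)$-upper connected;
- (iii) $f$ is finitely lower interconnected and $\mathfrak c$-upper connected.

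Case (iii) is just Theorem 1.1 combined with Remark 2.1, since $|X|\le\mathfrak c$. Our main result is that none of the three cardinals can be lowered.

**Theorem 2.2. Main Theorem.** In each case below, there are a compact convex set $Y$ and a function $f:X\times Y\to[0,1]$, quasiconvex and lower semicontinuous on $Y$, with the stated properties and with

$$\sup_X\inf_Y f=0,\qquad\inf_Y\sup_X f=1. \tag{3}$$

- (i) $X=Y=[0,1]^3$, and $f$ is a one-level PP function that is finitely upper connected.
- (ii) $X$ is the Hilbert cube, $Y$ is metrizable, and $f$ is a uniform PP function that is $\kappa$-upper connected for every $\kappa<\operatorname{cof}(\mathcal N)$.
- (iii) $X=[0,1]^4$, a cardinal $\kappa<\mathfrak c$ is given, and $f$ is finitely lower interconnected and $\kappa$-upper connected. If $\kappa$ is less than the cofinality $\operatorname{cf}(\mathfrak c)$, then $Y$ can be taken metrizable and $f$ arbitrarily lower interconnected.

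In (i) and (ii), the cone is the segment-join.

Taking $\kappa=\aleph_1$ in the two statements (iii) gives the following.

**Corollary 2.1.** Restrict Theorem 1.1 to connected separable metrizable spaces $X$, and replace "arbitrarily upper connected" by "$\aleph_1$-upper connected". The resulting statement is equivalent to the continuum hypothesis.

## 3. Piercing Sets and the Binary Intersection Property

Throughout Sections 3 and 4, $Y$ is compact and $f$ is lower semicontinuous on $Y$. We say that $P\subset Y$ *pierces* a multifunction if $P$ meets each of its values.

**Remark 3.1. Heredity.** Let $\mu\le\lambda$, and let $(\{f<\mu\},\{f\le\lambda\})$ be PP. Taking $x=\bar x=z$ in (2) and using the monotonicity of the cone, we get

$$\operatorname{cn}(y,A)\subset\{f\le\lambda\}z\qquad\text{whenever }\{y\}\cup A\subset\{f<\mu\}z. \tag{4}$$

Apply (4) to each $z$ in a finite set $F$. It follows that the cone and the neighborhoods which serve for $f$ also serve for $f_F$; this is the argument of Ref. 6, Lemma 6.2. Thus both properties in Definition 2.3 pass from $f$ to $f_F$.

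**Lemma 3.1. Merging.** Let $\mu\le\lambda$, and let $(\{f<\mu\},\{f\le\lambda\})$ be PP. Let $A,B\subset X$ be nonempty, with $f<\mu$ on $A\times\{\bar y\}$ and on $B\times\{y\}$. If $B$ is admissible for $(\bar x,\bar y)$ for every $\bar x\in A$, then $v(A\cup B)\le\lambda$.

**Proof.** The connected set $I:=\operatorname{cn}(\bar y,\{y\})$ lies in $\{f\le\lambda\}\bar x\cup\{f\le\lambda\}x$ for all $\bar x\in A$ and $x\in B$. Hence

$$I\subset\bigcap_{\bar x\in A}\{f\le\lambda\}\bar x\ \cup\ \bigcap_{x\in B}\{f\le\lambda\}x .$$

These two closed sets contain $\bar y$ and $y$, respectively. Therefore they meet. □

**Lemma 3.2. Binary Intersection Property.** Let $X$ be connected, let $\kappa$ be infinite, and let $f$ be a $\kappa$-upper connected PP function. Let $F\subset X$ be finite and $t<\lambda$. If a set $P$ with $|P|\le\kappa$ pierces $\{f_F\le t\}$, then any two values of $\{f_F\le\lambda\}$ meet.

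**Proof.** Suppose that the closed sets $K_i:=\{f_F\le\lambda\}x_i$, $i=1,2$, are disjoint. For each $x$, choose $p(x)\in P\cap\{f_F\le t\}x$. We may assume that $P=p(X)$. Fix $t<\mu<\nu<\rho<\lambda$, and a cone for the pair $(\{f<\mu\},\{f\le\nu\})$.

Consider the ordered pairs $(q,q')$ in $P$ having one member in $K_1$ and the other in $K_2$. There is at least one, namely $(p(x_1),p(x_2))$. For each of them, connectedness provides a point

$$w(q,q')\in\operatorname{cn}(q,\{q'\})\setminus(K_1\cup K_2).$$

Let $H$ consist of these points and the points of $P\setminus(K_1\cup K_2)$. Then $0<|H|\le\kappa$.

By (4), $f\le\nu$ on $F\times H$. Since $H$ misses $K_1\cup K_2$, it follows that $f(x_i,y)>\lambda$ for $y\in H$ and $i=1,2$. So there is a connected set $C\ni x_1,x_2$ with

$$f\ge\rho\quad\text{on }C\times H. \tag{5}$$

For $x\in C$, (5) gives $p(x)\notin H$, and hence $p(x)\in K_1\cup K_2$. Thus the sets $C_i:=\{x\in C:p(x)\in K_i\}$ partition $C$, and $x_i\in C_i$.

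Let $\bar x\in C_i$, and let $V$ be a neighborhood of $\bar x$ admissible for $(\bar x,p(\bar x))$. If some $x\in V\cap C$ belonged to the other part, we would have

$$w(p(\bar x),p(x))\in\{f\le\nu\}\bar x\cup\{f\le\nu\}x,$$

contrary to (5). So both parts are open in $C$, which is impossible. □

The passage from two sets to finitely many is the usual induction of Refs. 3 and 6.

**Proposition 3.1. Piercing Criterion.** Let $X$, $\kappa$ and $f$ be as in Lemma 3.2. Suppose that, for every finite $F\subset X$ and every real $t>\sup_X\inf_Yf_F$, a set of cardinality at most $\kappa$ pierces $\{f_F\le t\}$. Then $f$ is a minimax function.

**Proof.** We may assume that $a:=\sup_X\inf_Yf<+\infty$. We show by induction on $|F|$ that $\sup_X\inf_Yf_F\le a$. This is clear for $F=\varnothing$. Suppose that it holds for $F$, and let $a<t<\lambda$. Lemma 3.2 gives

$$\{f_{F\cup\{x_1\}}\le\lambda\}x_2\ne\varnothing\qquad\text{for all }x_1,x_2\in X.$$

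Letting $\lambda\downarrow a$ completes the induction.

For each $\lambda>a$, the closed sets $\{f\le\lambda\}x$ therefore have the finite intersection property. By compactness, $\inf_Y\sup_Xf\le\lambda$. □

## 4. Proof of Theorem 2.1

Fix a countable base $(B_i)_{i\in\mathbb N}$ of $X$ and reals $s,t$ with

$$\sup_X\inf_Yf<s<t.$$

Call $Z\subset X$ *low* if $v(E)<t$ for every nonempty finite $E\subset Z$. By compactness, the sets $\{f\le t\}x$, $x\in Z$, then have a common point. So a cover of $X$ by $\kappa$ low sets yields a set of cardinality at most $\kappa$ that pierces $\{f\le t\}$.

For one-level PP functions, we obtain such a cover by applying the Baire category theorem to the set of levels.

**Lemma 4.1.** If $f$ is a one-level PP function, then $X$ is a countable union of low sets.

**Proof.** For each $x$, choose $y_x$ with $f(x,y_x)<s$. For each $\mu\in(s,t)$, fix a cone for $(\{f<\mu\},\{f\le\mu\})$. Let $M_i(x)$ be the set of those $\mu\in(s,t)$ for which $B_i$ contains $x$ and is admissible for $(x,y_x)$ with respect to this pair.

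For fixed $x$, the sets $M_i(x)$ cover $(s,t)$. By the Baire theorem, one of them is dense in a subinterval. Hence $X$ is covered by the countably many sets

$$Z(i,\alpha,\beta):=\{x\in B_i: M_i(x)\cap(\alpha,\beta)\text{ is dense in }(\alpha,\beta)\},$$

where $\alpha,\beta$ are rational and $s<\alpha<\beta<t$.

We claim that $v(E)\le\alpha$ for every nonempty finite $E\subset Z(i,\alpha,\beta)$. This holds for singletons. Assume it for $E$, and take $\bar x\in Z(i,\alpha,\beta)$ and $\mu\in M_i(\bar x)\cap(\alpha,\beta)$. Since $v(E)<\mu$ and $E\subset B_i$, Lemma 3.1 applies with $A=\{\bar x\}$, $B=E$, $\bar y=y_{\bar x}$ and $\lambda=\mu$. It gives $v(E\cup\{\bar x\})\le\mu$. By density we can let $\mu\downarrow\alpha$, and the claim follows. □

Let $h:\mathbb N\to\mathbb N$. An *$h$-slalom* is a sequence $\varphi$ of subsets of $\mathbb N$ with $|\varphi(n)|\le h(n)$. It *captures* $z\in\mathbb N^{\mathbb N}$ if $z_n\in\varphi(n)$ for all but finitely many $n$.

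**Theorem 4.1.** See Bartoszyński (Ref. 10), and Ref. 11, Theorem 3.16 and Section 4. If $h(n)\to\infty$, then the least number of $h$-slaloms needed to capture all elements of $\mathbb N^{\mathbb N}$ is $\operatorname{cof}(\mathcal N)$.

**Lemma 4.2.** If $f$ is a uniform PP function, then $X$ is a union of at most $\operatorname{cof}(\mathcal N)$ low sets.

**Proof.** Let $\mu<\mu'$. Apply uniformity and Lemma 3.1 with $\lambda=(\mu+\mu')/2$. We obtain neighborhoods $V_{\mu,\mu'}(x)$ of the points $x\in X$ such that, for nonempty $A,B\subset X$,

$$v(A)<\mu,\quad v(B)<\mu,\quad B\subset\bigcap_{x\in A}V_{\mu,\mu'}(x)\quad\Longrightarrow\quad v(A\cup B)<\mu'. \tag{6}$$

Choose $t=t_1>t_2>\dots>s$ and subdivisions

$$t_{n+1}=r_{n,0}<r_{n,1}<\dots<r_{n,n}=t_n .$$

For every $x$ and $n$, choose an index $i_n(x)$ with

$$x\in B_{i_n(x)}\subset\bigcap_{0\le j<n}V_{r_{n,j},r_{n,j+1}}(x).$$

At most $n$ successive applications of (6) give the following rule:

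(R) If $i_n$ is constant on a nonempty set $E$, and $E$ is a union of at most $n+1$ nonempty sets on each of which $v<t_{n+1}$, then $v(E)<t_n$.

Take a capturing family of $\operatorname{cof}(\mathcal N)$ slaloms for $h(n)=n$. Add all $h$-slaloms that differ from one of its members in finitely many places; this does not change the cardinality. The corresponding sets

$$Z_\varphi:=\{x\in X:i_n(x)\in\varphi(n)\text{ for all }n\}$$

cover $X$. It remains to show that they are low.

Let $E\subset Z_\varphi$ have $N\ge1$ elements. We prove, for $n=N,N-1,\dots,1$, that $v(E')<t_n$ whenever $E'\subset E$ is nonempty and $i_n$ is constant on $E'$. For $n=N$, split $E'$ into singletons and apply (R). For $n<N$, split $E'$ according to the value of $i_{n+1}$. There are at most $n+1$ parts, so (R) applies again. Finally, $i_1$ is constant on $E$, whence $v(E)<t_1=t$. □

**Proof of Theorem 2.1.** By Remark 3.1, Lemma 4.1 in case (i) and Lemma 4.2 in case (ii) apply to every $f_F$ with $F$ finite. Proposition 3.1 gives the conclusion. Case (iii) was settled in Section 2. □

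## 5. Proof of the Main Theorem 2.2

In each example, we show that the left-hand side of (1) is itself connected for the relevant sets $H$.

**Example 5.1. Finitely Many Levels.** Let $e_1,e_2,\dots$ be the unit vectors of $[0,1]^{\mathbb N}$, and let $G$ be the union of the segments $[e_i,e_j]$. The space $G$ is separable and metrizable, and it has dimension one by the countable sum theorem. By the Menger–Nöbeling theorem, every such space embeds in $[0,1]^3$ (see Ref. 12). We regard $G$ as a subspace of $X:=[0,1]^3$, and keep writing $x_i$ for the original coordinates of $x\in G$.

In $Y:=[0,1]^3$, choose distinct points $q_1,q_2,\dots$ on the curve $\tau\mapsto(\tau,\tau^2,\tau^3)$. Any four are affinely independent. Put

$$\Omega x:=\operatorname{conv}\{q_i:x_i>0\}\quad(x\in G),\qquad\Omega x:=Y\quad(x\notin G).$$

Let $f(x,y):=0$ if $y\in\Omega x$, and $f(x,y):=1$ otherwise. The values of $\Omega$ are nonempty, closed and convex, and $\Omega e_1\cap\Omega e_2=\varnothing$. So $f$ is quasiconvex and lower semicontinuous on $Y$, and (3) holds.

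If $\bar x\in G$, then $\Omega x\supset\Omega\bar x$ for all $x$ near $\bar x$. If $\bar x\notin G$, then $\Omega\bar x=Y$. In both cases $\Omega\bar x\cup\Omega x$ is convex for $x$ near $\bar x$. Hence $f$ is a one-level PP function for the segment-join.

Let $H\subset Y$ be finite and nonempty. A point of $H$ either is some $q_i$ or lies on at most one segment $[q_i,q_j]$. So $\{x:\Omega x\cap H=\varnothing\}$ consists of all but finitely many vertices of $G$, together with all but finitely many of the edges between them. Any two of these vertices have a common neighbor, so the set is connected. The left-hand side of (1) is this set, $X$, or $\varnothing$. This proves (i). □

**Example 5.2. Fewer than $\operatorname{cof}(\mathcal N)$ Levels.** Put

$$X:=[1,+\infty]^{\mathbb N},\qquad X_0:=[1,+\infty)^{\mathbb N},\qquad\Delta:=\Big\{p\in[0,1]^{\mathbb N}:\sum_ip_i\le1\Big\},\qquad Y:=\Delta^{\mathbb N},$$

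with the product topologies. For $p\in\Delta$ and real $u\ge1$, let

$$\langle p,u\rangle:=\sum_ip_i\,\theta(u-i),\qquad\theta(r):=\max\{0,\min\{1,2-2|r|\}\}.$$

This number lies in $[0,1]$. It is affine and continuous in $p$, it is 2-Lipschitz in $u$, and $\langle p,i\rangle=p_i$. Define

$$g(x,y):=\sup_n\Big(-\frac1n\log_2\langle y_n,x_n\rangle\Big)\quad(x\in X_0),\qquad g(x,y):=0\quad(x\notin X_0).$$

The function $g$ takes values in $[0,+\infty]$ and is convex and lower semicontinuous on $Y$.

For $x\in X_0$, taking for $y_n$ the unit mass at an integer nearest to $x_n$ gives $g(x,y)=0$. For every $y$, we have $\langle y_1,i\rangle\to0$ as $i\to\infty$. Thus

$$\sup_X\inf_Yg=0,\qquad\inf_Y\sup_Xg=+\infty.$$

*Claim 1. The function $g$ is a uniform PP function for the segment-join.*

Only levels $0<\mu<\lambda$ need attention. Inclusion (2) is trivial unless both $\bar x$ and $x$ lie in $X_0$. Given $\bar x\in X_0$, choose an integer $N\ge1/(\lambda-\mu)$ and put

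$$V:=\{x\in X:2|x_n-\bar x_n|<2^{-n\mu}-2^{-n\lambda}\text{ for }n\le N\}.$$

Let $x\in V\cap X_0$, $g(\bar x,\bar y)<\mu$, $g(x,y)<\mu$, and $w=(1-\tau)\bar y+\tau y$ with $0\le\tau\le1$.

For $n\le N$, the Lipschitz bound shows that both $\langle\bar y_n,\cdot\rangle$ and $\langle y_n,\cdot\rangle$ are at least $2^{-n\lambda}$ at both $\bar x_n$ and $x_n$. The same then holds for $\langle w_n,\cdot\rangle$. For $n>N$ and $\tau\le1/2$,

$$\langle w_n,\bar x_n\rangle\ge\tfrac12\langle\bar y_n,\bar x_n\rangle\ge2^{-n\mu-1}\ge2^{-n\lambda}.$$

Hence $g(\bar x,w)\le\lambda$ if $\tau\le1/2$. Likewise, $g(x,w)\le\lambda$ if $\tau\ge1/2$. This proves Claim 1.

*Claim 2. If $0<|H|<\operatorname{cof}(\mathcal N)$, then $\bigcap_{y\in H}\{g>\lambda\}y$ is connected for every $\lambda\in\mathbb R$.*

For $y\in H$, the sets

$$\varphi_y(n):=\{i\in\mathbb N:\langle y_n,i\rangle\ge2^{-n^2}\}$$

form a slalom for $h(n)=2^{n^2}$. By Theorem 4.1, some $z\in\mathbb N^{\mathbb N}$ is captured by none of these slaloms. Let $D$ be the set of $x\in X_0$ with $x_n=z_n$ for all large $n$.

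For $x\in D$ and $y\in H$, we have $g(x,y)\ge n$ for infinitely many $n$, so $g(x,y)=+\infty$. The set $D$ is convex, hence connected, and it is dense in $X$. Therefore every subset of $X$ containing $D$ is connected. This proves Claim 2.

Now put $f:=\min\{g,1\}$. At levels $\lambda<1$, it has the same level sets as $g$. At levels $\lambda\ge1$, one has $\{f\le\lambda\}x=Y$ and $\{f>\lambda\}y=\varnothing$. So both claims hold for $f$, which proves (ii). □

For (iii), let $Q:=[0,1]^2$ and $X:=Q\times Q$. Write $d$ for the Euclidean distance on $X$ and $\pi:X\to Q$ for the first projection. Call a closed set $T\subset X$ *thick* if its section $T_t:=\{s:(t,s)\in T\}$ has cardinality $\mathfrak c$ for $\mathfrak c$ many $t\in Q$.

**Lemma 5.1.** A set $E\subset X$ that meets every thick set is connected.

**Proof.** Any two points of $Q$ are joined by $\mathfrak c$ arcs that share only their endpoints. Hence the complement of the union of two disjoint nonempty open subsets of $Q$ has cardinality $\mathfrak c$.

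The closed balls of $X$ are thick, so $E$ is dense. If $E$ is disconnected, it is therefore covered by two disjoint nonempty open subsets $U,W$ of $X$. Let $T:=X\setminus(U\cup W)$.

If the open set $\pi U\cap\pi W$ is nonempty, then $|T_t|=\mathfrak c$ for each $t$ in it. Otherwise, there are $\mathfrak c$ points $t\notin\pi U\cup\pi W$, and $T_t=Q$ for each of them. In both cases $T$ is thick and misses $E$, a contradiction. □

The next lemma combines the classical diagonal constructions of Bernstein and of Sierpiński and Zygmund (Ref. 13).

**Lemma 5.2.** There are pairwise disjoint sets $S_T\subset T$ of cardinality $\mathfrak c$, one for each thick set $T$, whose union $S$ satisfies:

- (i) $\pi$ is injective on $S$;
- (ii) the graph of each continuous map $Q\to Q$ contains fewer than $\mathfrak c$ points of $S$.

**Proof.** List the thick sets as $(T^\alpha)_{\alpha<\mathfrak c}$, each occurring $\mathfrak c$ times. List the continuous maps $Q\to Q$ as $(g_\alpha)_{\alpha<\mathfrak c}$. At step $\alpha$, choose a point $t_\alpha$, not used before, at which the section of $T^\alpha$ has cardinality $\mathfrak c$. In that section, choose $s_\alpha\notin\{g_\beta(t_\alpha):\beta\le\alpha\}$. Put $S_T:=\{(t_\alpha,s_\alpha):T^\alpha=T\}$. The graph of $g_\beta$ contains no point of index $\alpha\ge\beta$. □

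We measure subsets of $X$ by a Dini-type sum. For integers $j\ge0$ and $u,u'\in X$, let

$$k_j(u,u'):=\begin{cases}d(u,u'),&\text{if }2^{-j-1}<|\pi u-\pi u'|<2^{-j+1},\\0,&\text{otherwise.}\end{cases}$$

If $\pi u\neq\pi u'$, the first case occurs for one or two values of $j$. For $A\subset X$, put

$$m_j(A):=\sup_{u,u'\in A}k_j(u,u'),\qquad\ell(A):=\sum_{j\ge0}m_j(A),$$

where empty suprema are taken to be $0$. The function $\ell$ is monotone and vanishes on singletons. Each $k_j$ is lower semicontinuous. Consequently $\ell(\overline A)=\ell(A)$, and $\ell$ is lower semicontinuous on the space of nonempty compact subsets of $X$ with the Hausdorff metric.

**Lemma 5.3.** The following properties hold:

- (i) If $A\subset S$ and $\ell(A)<\infty$, then $|A|<\mathfrak c$.
- (ii) If $A\subset X$, $\ell(A\cup\{\bar x\})<\infty$ and $\varepsilon>0$, then, for all $x$ near $\bar x$,
$$\ell(A\cup\{\bar x,x\})\le\ell(A\cup\{x\})+\varepsilon.$$

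**Proof.** (i) Since $m_j(A)\to0$, the inverse of $\pi|_A$ is uniformly continuous. Its second component extends continuously to $\overline{\pi A}$, and then to a map $Q\to Q$ by the Tietze theorem. Apply Lemma 5.2(ii).

(ii) The functions $h_j(x):=\sup_{u\in A}k_j(u,x)$ are nonnegative and lower semicontinuous, and $\sum_jh_j(\bar x)<\infty$. We have $h_j(x)\le m_j(A\cup\{x\})$ and

$$m_j(A\cup\{\bar x,x\})=\max\{m_j(A\cup\{x\}),\,h_j(\bar x),\,k_j(\bar x,x)\}.$$

Summing over $j$, we obtain

$$\ell(A\cup\{\bar x,x\})\le\ell(A\cup\{x\})+\sum_j\big(h_j(\bar x)-h_j(x)\big)^++2d(\bar x,x).$$

As $x\to\bar x$, the $j$th term of the series tends to $0$ and is bounded by $h_j(\bar x)$. By dominated convergence, the sum of the series tends to $0$. □

**Example 5.3. Fewer than $\operatorname{cf}(\mathfrak c)$ Levels.** The space

$$K:=\{(C,r):C\subset X\text{ nonempty compact},\ \ell(C)\le r\le1\}$$

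is compact and metrizable. Let $Y$ be the set of Borel probability measures on $K$, with the weak* topology. It is a metrizable compact convex set.

For $x\in S$, define a lower semicontinuous function $\psi_x$ on $K$ by $\psi_x(C,r):=r$ if $x\in C$, and $\psi_x(C,r):=1$ otherwise. Put

$$f(x,y):=\sup_{\operatorname{supp}y}\psi_x\quad(x\in S),\qquad f(x,y):=0\quad(x\notin S).$$

Each set $\{f\le\lambda\}x$ consists of the probability measures carried by a closed subset of $K$. So $f$ is quasiconvex and lower semicontinuous on $Y$. For nonempty $A\subset S$ and $0\le\lambda<1$,

$$\bigcap_{x\in A}\{f\le\lambda\}x\ne\varnothing\quad\Longleftrightarrow\quad\ell(A)\le\lambda. \tag{7}$$

Indeed, a point $(C,r)$ in the support of a common element satisfies $A\subset C$ and $\ell(C)\le r\le\lambda$. Conversely, one can take the unit mass at $(\overline A,\lambda)$. In particular, $\sup_X\inf_Yf=0$.

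*Claim 1. The function $f$ is arbitrarily lower interconnected.*

Let $A\subset X$, $\mu<\lambda$, and $\{f_A<\mu\}\bar x\ne\varnothing$; then $\mu>0$. Write $Lx:=\{f_A\le\lambda\}x$, which is a convex set. If $\{f_A<\mu\}x=\varnothing$, then $D:=L\bar x$ satisfies Definition 2.2. For the other $x$ near $\bar x$, we show that $L\bar x\cap Lx\neq\varnothing$, so that $D:=L\bar x\cup Lx$ will do.

If $\lambda\ge1$, or if one of $\bar x,x$ lies outside $S$, then one of these two nonempty sets contains the other. In the remaining case, put $A':=A\cap S$. By (7),

$$\ell(A'\cup\{\bar x\})\le\mu,\qquad\ell(A'\cup\{x\})\le\mu.$$

Lemma 5.3(ii) with $\varepsilon=\lambda-\mu$ gives $\ell(A'\cup\{\bar x,x\})\le\lambda$ for such $x$ near $\bar x$. Now (7) yields the required common point.

*Claim 2. If $0<|H|<\operatorname{cf}(\mathfrak c)$, then $E_H:=\{x:f(x,y)=1\text{ for all }y\in H\}$ meets every thick set.*

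Let $y\in H$, and choose $(C,r)\in\operatorname{supp}y$. The set $\{x\in S:f(x,y)<1\}$ is contained in $C\cap S$. By Lemma 5.3(i), it has fewer than $\mathfrak c$ elements. A union of fewer than $\operatorname{cf}(\mathfrak c)$ such sets cannot cover any $S_T$. This proves Claim 2.

Taking for $H$ a singleton gives $\inf_Y\sup_Xf=1$. The left-hand side of (1) is empty for $\lambda\ge1$ and contains $E_H$ for $\lambda<1$. By Lemma 5.1, it is connected. This proves (iii) for $\kappa<\operatorname{cf}(\mathfrak c)$. □

It remains to treat $\operatorname{cf}(\mathfrak c)\le\kappa<\mathfrak c$. In this case $\mathfrak c$ is singular, so $\kappa^{++}\le\mathfrak c$. We use a standard pigeonhole argument on rectangles, of the kind that goes back to Erdős and Kakutani (Ref. 14).

**Example 5.4. The Singular Case.** Let $\kappa$ be infinite with $\kappa^{++}\le\mathfrak c$. Identify each $S_T$ with $\mathfrak c\times\mathfrak c$. A *rectangle* is a four-point set $\{\alpha,\alpha'\}\times\{\beta,\beta'\}$ inside one $S_T$. Three distinct points of $X$ lie in at most one rectangle.

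The subsets of $X$ containing no rectangle form a closed subspace $K$ of $\{0,1\}^X$. Let $Y$ be the weak* compact convex set of Radon probability measures on $K$. Let $\Omega x$ be the closed convex set of measures carried by $\{C\in K:x\in C\}$. Put $f(x,y):=0$ if $y\in\Omega x$, and $f(x,y):=1$ otherwise. As in (7), $\bigcap_{x\in A}\Omega x$ is nonempty exactly when $A$ contains no rectangle. In particular, $\sup_X\inf_Yf=0$.

In Definition 2.2 for $f_F$, with $F$ finite, only the case $0<\mu<\lambda<1$ is nontrivial. The hypothesis on $\bar x$ then says that $F\cup\{\bar x\}$ contains no rectangle. Only finitely many points complete a rectangle with three points of this set, and $\bar x$ is not one of them. Let $V$ be their complement. For $x\in V$, the convex sets $\{f_F\le\lambda\}\bar x$ and $\{f_F\le\lambda\}x$ meet, and their union serves as $D$. So $f$ is finitely lower interconnected.

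Every coloring of $\kappa^{++}\times\kappa^+$ with at most $\kappa$ colors has a monochromatic rectangle. Indeed, for each $\alpha<\kappa^{++}$, choose $\beta\neq\beta'$ such that $(\alpha,\beta)$ and $(\alpha,\beta')$ have the same color $\gamma$. There are only $\kappa^+$ triples $(\beta,\beta',\gamma)$, so two values of $\alpha$ give the same triple.

For each $y$, the set $\{x:f(x,y)=0\}$ contains no rectangle. Hence $\kappa$ such sets cannot cover any $S_T$. Thus, for $0<|H|\le\kappa$, the set $\{x:f(x,y)=1\text{ for all }y\in H\}$ meets every thick set. As in Example 5.3, $f$ is $\kappa$-upper connected and (3) holds. The proof of Theorem 2.2 is complete. □

## 6. Comments on the Hypotheses

**Strict and Large Levels.** Section 6 of Ref. 6 lists seven pairs of level multifunctions, any of which can be used to verify that $f$ is a PP function. They are interchangeable in Theorem 1.1, but not when only countably many upper levels are intersected.

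Three of the pairs involve one level:

$$(\{f<\mu\},\{f<\mu\}),\qquad(\{f<\mu\},\{f\le\mu\}),\qquad(\{f\le\mu\},\{f\le\mu\}).$$

If one of these is PP for each $\mu$, then $f$ is a one-level PP function. In the setting of Theorem 2.1, countably many upper levels then suffice.

The other four pairs combine a strict or large level $\mu$ with a strict or large level $\lambda>\mu$. All four are PP in Example 5.2, as one sees by inserting intermediate levels. So countably many upper levels do not suffice for any of them.

**Theorem 2.1(i) Is Not Contained in Theorem 1.1.** Let $Y\subset\mathbb R^3$ be a pyramid with square base $X$ and apex $p$. Let $f(x,y):=0$ if $y\in[p,x]$, and $f(x,y):=1$ otherwise. This is a one-level PP function for the cone

$$\operatorname{cn}(y,A):=\bigcup_{y'\in A\cup\{y\}}[p,y'].$$

A countable intersection of upper levels is either empty or a square minus a countable set, so it is connected. If $H$ is a diagonal of the base, however, condition (1) fails for $0<\mu<\lambda<1$.

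**The Dimension of $Y$.** If convexity is given up, the space $Y$ in Examples 5.2 and 5.3 can be replaced by the sphere $S^3$. Walsh (Ref. 15) proved the following: a map from a compact connected piecewise linear manifold of dimension at least three to a compact connected ANR is homotopic to a monotone surjection, provided that it is onto on fundamental groups. A metrizable compact convex set is an absolute retract, so there is a monotone surjection $p:S^3\to Y$.

Preimages of connected sets under $p$ are connected. Hence $(x,u)\mapsto f(x,p(u))$ inherits the lower semicontinuity, the connectedness properties and (3). One uses the sets $p^{-1}(D)$ in Definition 2.2 and the cone $p^{-1}(\operatorname{cn}(p(u),p(A)))$ in (2).

**General PP Functions.** For the class of all PP functions, in the setting of Theorem 2.1, our results place the required number of upper levels between $\operatorname{cof}(\mathcal N)$ and $\mathfrak c$. It is therefore uncountable, and it equals $\mathfrak c$ under Martin's axiom (Ref. 9). We have not determined it when $\operatorname{cof}(\mathcal N)<\mathfrak c$.
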